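# Learning Optimal Auctions From Sale Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller auctions one object per round to $n$ bidders, whose values are drawn independently from unknown, not necessarily identical distributions on $[0,1]$. In each round he runs a deterministic truthful auction and observes nothing but its exact revenue. We show that for $T\ge n$ rounds the minimax regret against Myerson's optimal auction is $\tilde\Theta(\sqrt{nT}+T^{2/3})$, and that $\tilde\Theta(n/\epsilon^2+1/\epsilon^3)$ rounds are necessary and sufficient to find an auction within $\epsilon$ of optimal. In each bound, the first term is needed even if all bids are visible, and the second is needed even for one bidder. Hence, when $n\ge1/\epsilon$, hiding the bids increases the number of rounds by at most a polylogarithmic factor. For known supports with $K\ge2$ positive values each, the number of rounds is $\tilde\Theta((n+\min\{K,1/\epsilon\})/\epsilon^2)$. Our algorithm runs in polynomial time, does not assume regularity, and uses only order-based auctions, with prices chosen so that they identify the winner and the runner-up's bid.

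## 1 Introduction

A seller who knows the value distributions of his bidders can maximize his revenue by running the auction of Myerson [15]. A seller who does not know them has to learn from past sales. If he sees every bid, the cost of doing so is well understood: for $n$ independent bidders with values in $[0,1]$, he needs $\tilde\Theta(n/\epsilon^2)$ rounds to come within $\epsilon$ of the optimal revenue [11].

Elkind [10] pointed out that the seller may never see the bids, for instance because a third party runs the auction for him. She introduced *order-based auctions* and showed that, for known finite supports, an optimal one can be found by polynomially many comparisons of expected revenues. Each comparison, however, has to be implemented by many sales, some of which use poor auctions. This leaves open how many sales the seller needs, and how much revenue he must give up. Unknown supports and continuous distributions were also left open in [10].

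In this paper, we determine both costs up to logarithmic factors, for arbitrary independent distributions on $[0,1]$. As in [10], the bidders treat each round as a separate game. The seller chooses a deterministic truthful auction, possibly at random, and is told the amount it raised.

Our main result is that the smallest achievable regret over $T\ge n$ rounds is
$$\tilde\Theta\big(\sqrt{nT}+T^{2/3}\big).$$
The number of rounds needed to find an auction within $\epsilon$ of optimal is $\tilde\Theta(n/\epsilon^2+1/\epsilon^3)$, and for known supports of size $K$ it is $\tilde O((n+K)/\epsilon^2)$. Thus the difficulty of having many bidders and the difficulty of not seeing their values are additive. For comparison, the direct approach of offering each price to each bidder until the estimates are as accurate as those in [11] takes $\tilde O(n^2/\epsilon^3)$ rounds, and its regret grows as $T^{3/4}$.

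We use the fact that the revenue is reported exactly. By lowering the prices of an order-based auction very slightly, we make the price identify the winner and the runner-up's rounded bid. Prices with $O(\log nT)$ bits suffice for this. The winner's value and the remaining bids are not observed. Our results do not apply to a seller who receives only noisy or averaged revenues.

The algorithm maintains pessimistic estimates of the distributions and perturbs the auction that is optimal for them, independently for each bidder. We show that the costs of these perturbations add up, so all bidders can be tested in the same round. We also show that the prices used by the true optimal auction are, on average, cheap to test. Each perturbation tests a whole interval of prices, because a bidder who finishes second reveals his bid. To interpret these observations we need to know the strength of his competitors, and $\tilde O(1/\epsilon^2)$ rounds measure this for all bidders together. Only one bidder has to be tested price by price.

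**Related work** Learning the optimal auction from complete bid vectors was studied by Cole and Roughgarden [8] and Devanur et al. [9], and the tight bound is due to Guo et al. [11]. Our use of pessimistic estimates follows [11], and Proposition 1 is a robust form of the strong revenue monotonicity of [9]. For one bidder, our model is posted pricing, where the regret is $\tilde\Theta(T^{2/3})$ (Kleinberg and Leighton [14]) and the number of rounds is $\tilde\Theta(1/\epsilon^3)$ (Paes Leme et al. [16]).

For several bidders, the results on revenue feedback closest to ours concern restricted classes of auctions. Cesa-Bianchi et al. [5] obtain regret $\tilde O(\sqrt T)$ against the best reserve price for identically distributed bidders, and Jin et al. [13] ask about other mechanisms in that model. Chen et al. [6] treat a single posted price. Singla and Wang [17] obtain regret $\tilde O(\mathrm{poly}(n)T^{2/3})$ against sequential posted prices. They also observe that perturbed prices identify the buyer, and Lemma 1 extends this observation. Recovering the distributions themselves from auction outcomes is studied in [2, 3, 7]. We are not aware of an earlier tight bound against the optimal auction for asymmetric bidders under revenue feedback.

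We borrow four standard tools: the monopoly interpretation of virtual utilities [4], exploration with probability inversely proportional to its cost [1], inverse probability weighting [12], and isolation by random subsets [18].

## 2 Preliminaries and notation

In each round, the value of bidder $i$ is drawn from a fixed distribution on $[0,1]$, independently across bidders and rounds, and is reported truthfully. An *auction* is a deterministic dominant-strategy truthful mechanism in which the winner pays his threshold bid and the losers pay nothing. A *learner* picks an auction in each round, possibly at random, and observes its revenue. Let $\mathrm{OPT}$ be the expected revenue of Myerson's auction. The *regret* is $T\cdot\mathrm{OPT}$ minus the learner's expected total revenue. An auction is *$\epsilon$-optimal* if its expected revenue is at least $\mathrm{OPT}-\epsilon$.

**Orderings** Fix grids $0=w_i^0<w_i^1<\dots<w_i^K\le1$. The *level* of bidder $i$ is the largest $k$ such that $w_i^k$ does not exceed his value. Let $S_i(k)$ be the probability that his level is at least $k$, and set $w_i^{K+1}=1$, $S_i(K+1)=0$.

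An *ordering* $\pi$ places the points $(i,k)$, $1\le k\le K$, and a cutoff $\perp$ on a line, with each bidder's points increasing from left to right. The *threshold* of $i$ at a position $x$ is the least $k$ such that $(i,k)$ is right of $x$, or $K+1$ if there is none. The associated order-based auction [10] works as follows. The cutoff is marked, and a bidder $i$ of level $k\ge1$ marks $(i,k)$, which we call his *bid*. If the rightmost marked point is $\perp$, there is no sale. Otherwise its owner $i$ wins, and we call the next marked point, possibly $\perp$, the *runner-up*. The winner pays $w_i^k$, where $k$ is his threshold at the runner-up. The *outcome* is either "no sale" or the pair consisting of the winner's name and the runner-up.

Let $R(\pi)$ be the expected revenue of $\pi$, let $\pi^*$ maximize it, and set $R^*=R(\pi^*)$. We use two known facts. First, for independent finite support distributions, some order-based auction is optimal among all mechanisms [10]. Second, rounding values down by at most $d$ lowers the optimal revenue by at most $d$ (see [9]; each revenue curve drops by at most $dq$ at quantile $q$, and the object is sold at most once). Hence $R^*\ge\mathrm{OPT}-d$ if the grids round by at most $d$.

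**Lemma 1.** *Suppose that $0<\eta\le w_i^k-w_i^{k-1}$ for all $i$ and $1\le k\le K$. For every ordering $\pi$ there is an order-based auction on finer grids with the following property. If no bidder $i$ has a value in any of the intervals $(w_i^k-\eta,w_i^k)$, $k\le K$, then its revenue is within $\eta$ of that of $\pi$ and determines the outcome of $\pi$.*

*Proof.* Let $x$ be $\perp$ or a point right of it, and let $i$ be a bidder who does not own $x$ and has threshold $k\le K$ at $x$. Immediately right of $x$, insert a new point of bidder $i$ whose value lies in $(w_i^k-\eta,w_i^k)$. Choose the new values to be distinct and, for each $i$, increasing in $x$. The result is an ordering. By assumption no new point is marked, so the winner and the runner-up are unchanged. If they are $i$ and $x$, the price is the value inserted for $(i,x)$. $\square$

Until the end of Section 5 we therefore assume that the learner chooses orderings and observes outcomes.

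**Parameters** Fix $\epsilon\in(0,1]$ and $H\ge2nK/\epsilon$. Set $\Lambda=A\ln H$, where $A$ is a large absolute constant, and let $\tau$ be the largest power of two not exceeding $\epsilon/\Lambda^3$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $A$, and $\tilde O$ hides powers of $\Lambda$. We may assume that $\Lambda\ge 2+\log_2(n/\tau)$.

By Bernstein's inequality, the average $\hat p$ of $M$ independent copies of a $[0,1]$-valued variable with mean $p$ satisfies
$$|\hat p-p|\le\tfrac12\sqrt{\xi(p+\xi)},\qquad\text{where }\xi=\Lambda/M,\tag{1}$$
except with probability $e^{-\Omega(\Lambda)}$. We will use polynomially many (in $H$ and $\Lambda$) bounds with this failure probability. For large $A$ they all hold with probability $1-H^{-3}$, and in Section 5 we assume that they do.

## 3 Auction design for underestimated distributions

An *estimate* $L$ consists of nonincreasing functions $L_i$ on $\{1,\dots,K+1\}$ with $0\le L_i\le S_i$. It describes a product distribution on levels, in the same way as $S$ does.

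**Definition 1.** *An estimate $L$ is* close *if for all $i$ and $k$*
$$S_i(k)-L_i(k)\le\frac1{8\Lambda}\min\{L_i(k)+\tau/n,\ 1-L_i(k)+\tau\}.$$

A close estimate remains close when it is raised towards $S$.

**Lemma 2.** *If $L$ is close, then $S_i\le2L_i+\tau/n$. Moreover, if $\prod_j(1-L_j(r_j))\ge\tau$ for some set of bidders $j$ and levels $r_j$, then $\prod_j(1-S_j(r_j))\ge\frac12\prod_j(1-L_j(r_j))$.*

*Proof.* The first claim is immediate. For the second, omit the arguments $r_j$. We have $1-L_j\ge\tau$ and $\sum_jL_j\le\ln(1/\tau)$. Use the first bound of Definition 1 if $L_j\le1/2$ and the second otherwise. In both cases $(S_j-L_j)/(1-L_j)\le(L_j+\tau/n)/(2\Lambda)$, and these quantities sum to at most $1/2$. $\square$

For the rest of this section and the next, fix a close estimate $L$. For a cost $y\in[0,1]$, define
$$V_i(y)=\max_{1\le k\le K+1}(w_i^k-y)L_i(k),\qquad \mathrm{gap}_i(k,y)=V_i(y)-(w_i^k-y)L_i(k)\in[0,1].$$
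Let $k_i(y)$ be the largest maximizer, and set $q_i(y)=L_i(k_i(y))$. The function $V_i$ is convex, $k_i$ is nondecreasing and right-continuous, and $V_i(y)=\int_y^1q_i(z)\,dz$. In particular, $\mathrm{gap}_i(k,\cdot)$ has right derivative $L_i(k)-q_i(y)$.

The *score* of $(i,k)$ is the number $c\ge0$ such that, for $y\in[0,1]$, $c>y$ if and only if $k\ge k_i(y)$. It is the positive part of the flattened virtual utility under $L$. The ordering $\pi_L$ puts the points of score $0$ left of $\perp$. It puts the other points right of $\perp$, sorted by score, then by bidder, then by level. We give $\perp$ score $0$, and a bidder who marks no point also has score $0$. The expected highest score under $L$ is
$$\Psi(L)=\int_0^1\Big(1-\prod_i(1-q_i(y))\Big)dy.$$

The points of one bidder with the same positive score form a *block*, and they are consecutive in $\pi_L$. Consider a position of score $y$, at or right of $\perp$, that does not split a block of $i$. The threshold $k^0$ of $i$ there is $k_i(y)$ or the left limit of $k_i$ at $y$, so
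$$\mathrm{gap}_i(k^0,y)=0,\qquad k^0\le k_i(y),\qquad k_i(z)\le k^0\ \text{ for all } z<y.\tag{2}$$

We first show that deviations from $\pi_L$ can be charged to the bidders separately.

**Proposition 1.** *Let $\pi$ be an ordering whose points carry scores in $[0,1]$ that are nondecreasing from left to right, with $\perp$ having score $0$. Let $s_i(y)$ be the true probability that the bid of $i$ has score above $y$. Suppose that for each $i$:*

*(a) if $x$ is $\perp$ or another bidder's point right of $\perp$, $y$ is its score, and $k$ is the threshold of $i$ at $x$, then $\mathrm{gap}_i(k,y)\le\theta_i$;*

*(b) $\int_0^1(q_i(y)-s_i(y))^+dy\le\theta_i$.*

*Then $R(\pi)\ge\Psi(L)-3\sum_i\theta_i-\tau$.*

*Proof.* Let $Y_i$ be the score of the rightmost marked point not owned by $i$, and let $k$ be the threshold of $i$ there. If $i$ wins, then $Y_i$ is the second highest score. Hence
$$R(\pi)=\sum_i\mathbf E\big[(w_i^k-Y_i)S_i(k)\big]+\int_0^1\mathbf{Pr}[\text{at least two scores exceed }y]\,dy.$$
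If $w_i^k\ge Y_i$, then $(w_i^k-Y_i)S_i(k)\ge V_i(Y_i)-\theta_i$ by (a). Otherwise, Lemma 2 gives the lower bound $2(V_i(Y_i)-\theta_i)-\tau/n$. Both bounds are at least $V_i(Y_i)-2\theta_i-\tau/n$.

Set $r_i=\min\{q_i,s_i\}$. Since $\mathbf EV_i(Y_i)=\int_0^1q_i\prod_{j\ne i}(1-s_j)\,dy$, we obtain
$$R(\pi)+2\sum_i\theta_i+\tau\ge\int_0^1\Big(\sum_ir_i\prod_{j\ne i}(1-s_j)+\mathbf{Pr}[\text{at least two scores exceed }y]\Big)dy.$$
Fix $y$ and take events $E_i\supseteq E_i'$ of probabilities $s_i$ and $r_i$, independent across $i$. If some $E_i'$ occurs, then either no other $E_j$ occurs or at least two of the $E_j$ occur. The integrand is therefore at least
$$1-\prod_i(1-r_i)\ge1-\prod_i(1-q_i)-\sum_i(q_i-r_i).$$
Integrating and applying (b) completes the proof. $\square$

By (2), the ordering $\pi_L$ satisfies the hypotheses with $\theta_i=0$. Thus
$$R^*\ge R(\pi_L)\ge\Psi(L)-\tau.\tag{3}$$

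Next, we measure the error of $L$ at the prices used by $\pi^*$. For $t\in(0,1)$, let $k_i^*(t)$ be the $t$-quantile, under the true distributions, of the threshold that $\pi^*$ offers to $i$ given the other bids. Set $u_i(t)=S_i(k_i^*(t))$. Then $i$ wins with probability $\int_0^1u_i(t)\,dt$, and $R^*=\sum_i\int_0^1w_i^{k_i^*(t)}u_i(t)\,dt$. Define the *deficit*
$$\Delta(L)=\sum_i\int_0^1w_i^{k_i^*(t)}\big(S_i(k_i^*(t))-L_i(k_i^*(t))\big)\,dt.$$

Among $\perp$ and the blocks of $\pi_L$, let $x_i(t)$ be the leftmost one such that, under $L$, with probability at least $t$ no bidder other than $i$ bids right of it. Let $y_i(t)$ be its score. Then $y_i(t)$ is the $t$-quantile under $L$ of the highest score of the other bidders.

The following proposition says that the prices of $\pi^*$ appear almost optimal under $L$, once prices and costs are matched by quantile.

**Proposition 2.** *We have $\Psi(L)\ge R^*-\Delta(L)$ and*
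$$\sum_i\int_0^1\mathrm{gap}_i\big(k_i^*(t),y_i(t)\big)\,dt\le2\Delta(L)+2\tau.$$

*Proof.* Set $B_i(u)=\int_0^1\min\{u,q_i(z)\}\,dz$ and
$$D_i(u,y)=V_i(y)+yu-B_i(u)=\int_y^1(q_i(z)-u)^+dz+\int_0^y(u-q_i(z))^+dz.\tag{4}$$
This vanishes at a point $y$ where $q_i$ crosses $u$, so $B_i(u)=\min_y(V_i(y)+yu)$. Consequently,
$$B_i(u)\ge w_i^kL_i(k)\quad\text{whenever }u\ge L_i(k).\tag{5}$$

Take independent uniform variables $U_i\in(0,1)$. Let the true level of $i$ be at least $k$ exactly when $U_i<S_i(k)$. Define $C_i\ge 0$ by requiring that $C_i>z$ exactly when $U_i<q_i(z)$, so that $\mathbf E\max_iC_i=\Psi(L)$. Let $I$ be the winner of $\pi^*$ on the true levels, with $C_I=0$ if there is no sale. By (5),
$$\Psi(L)\ge\mathbf EC_I=\sum_i\int_0^1B_i(u_i(t))\,dt\ge R^*-\Delta(L).\tag{6}$$

We claim that
$$\sum_i\int_0^1D_i(u_i(t),y_i(t))\,dt\le2(\Psi(L)-\mathbf EC_I).\tag{7}$$
Fix $i$ and $z$. Write $q=q_i(z)$, $C_{-i}=\max_{j\ne i}C_j$ (zero if $n=1$), and $f=\mathbf{Pr}[C_{-i}\le z]$. Then $y_i(t)\le z$ exactly when $t\le f$. Since $u_i$ is nonincreasing, $\{t:s<u_i(t)\}$ is an initial interval, and its length is $a(s)=\mathbf{Pr}[I=i\mid U_i=s]$. The contribution of $(i,z)$ to the left side of (7) is therefore
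$$\int_0^f(q-u_i(t))^+dt+\int_f^1(u_i(t)-q)^+dt=\int_0^q(f-a(s))^+ds+\int_q^1(a(s)-f)^+ds.$$
As $C_{-i}$ is independent of $U_i$, this is at most
$$\mathbf{Pr}[C_i>z,\ C_{-i}\le z,\ I\ne i]+\mathbf{Pr}[C_i\le z,\ C_{-i}>z,\ I=i].$$
The events of the first kind are disjoint for different $i$, and so are those of the second kind. All of them imply $C_I\le z<\max_jC_j$. Summing over $i$ and integrating over $z$ gives (7).

Finally, for $u\ge L_i(k)$ we have $\mathrm{gap}_i(k,y)\le D_i(u,y)+B_i(u)-w_i^kL_i(k)$. By (7) and (6), the sum in the proposition is at most
$$2(\Psi(L)-\mathbf EC_I)+\mathbf EC_I-R^*+\Delta(L)\le2(\Psi(L)-R^*+\Delta(L)).$$
It remains to apply (3). $\square$

**Lemma 3.** *For every $t$ we have $\sum_iu_i(t)\le1+\ln(1/t)$.*

*Proof.* In $\pi^*$, let $p_i$ be the $t$-quantile of the position of the rightmost marked point not owned by $i$. Then $u_i(t)$ is the probability that $i$ bids right of $p_i$. Let $p_j$ be the leftmost of these positions, and let $s_i\ge u_i(t)$ be the probability that $i$ bids right of $p_j$. We have $\prod_{i\ne j}(1-s_i)\ge t$, so $\sum_{i\ne j}s_i\le\ln(1/t)$. $\square$

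## 4 Perturbed orderings

A bid is observed only when it is the runner-up. We therefore move the points that interest us to positions where runners-up are not too rare.

We first add empty *slots* to $\pi_L$. Immediately left of each block $x$, and immediately right of $x=\perp$, we insert one slot $(x,i,k)$ for each point $(i,k)$, sorted by $i$ and then by $k$. The slots of $\perp$ precede all other slots, and a slot of $x$ has the score of $x$. No slot splits a block, and each position can be occupied by only one point.

Let $\kappa$ range over the powers of two in $[\tau,1/2]$, and let $m$ range over the numbers $2^s/n$ in $[1/n,2/\epsilon]$, with $s$ an integer. Each parameter takes at most $\Lambda$ values.

**Definition 2.** *The* window *$J_i(\kappa,m)$ is the set of $k\le K$ such that $L_i(k)\le m$ and $\mathrm{gap}_i(k,y)\le\epsilon m$ for some $y\in[y_i(\kappa),y_i(1-\kappa)]$. Let $k^-$ and $k^+$ be its smallest and largest elements, and consider the slots $\sigma^-(k)=(x_i(\kappa),i,k)$ and $\sigma^+(k)=(x_i(1-\kappa),i,k)$. The* move *$(\kappa,m)$ of bidder $i$ changes the positions of his points as follows:*

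*– if $k\ge k^-$ and $(i,k)$ is left of $\sigma^-(k)$, it goes to $\sigma^-(k)$;*

*– if $k<k^+$ and $(i,k)$ is right of $\sigma^+(k)$, it goes to $\sigma^+(k)$.*

*If the window is empty, nothing changes. In the* random ordering*, each bidder independently makes the move $(\kappa,m)$ with probability $1/(8\Lambda^2nm)$, and otherwise makes no move.*

A move keeps the bidder's points in increasing order, and each bidder makes no move with probability at least $1/2$.

We also need a simpler perturbation. The *reserve test* $(i,k)$ puts the points $(i,k')$ with $k'<k$ left of $\perp$. It sends each point $(i,k')$ with $k'\ge k$ that is left of $\perp$ to the slot $(\perp,i,k')$, and leaves all other points in place.

**Lemma 4.** *Suppose that $\Delta(L)\le\epsilon$. The random ordering has expected revenue at least $R^*-2\epsilon$, and the reserve test $(i,k)$ has expected revenue at least $R^*-2\epsilon-3\,\mathrm{gap}_i(k,0)$.*

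*Proof.* We show that a bidder $i$ who makes the move $(\kappa,m)$ satisfies the conditions of Proposition 1 with $\theta_i=\epsilon m$, whatever the others do. Write $y^-=y_i(\kappa)$ and $y^+=y_i(1-\kappa)$.

Let $x$ and $y$ be as in (a), and let $k^0$ be the threshold of $i$ at $x$ before his move. It satisfies (2). The threshold changes in only two cases.

In the first case, $x$ is left of the slots $\sigma^-$ and $k^-<k^0$. The new threshold is $k^-$, and $y\le y^-$. For $z\ge y$ we have $k_i(z)>k^-$, so $q_i(z)\le L_i(k^-)$. Thus $\mathrm{gap}_i(k^-,\cdot)$ is nondecreasing on $[y,1]$. It is at most $\epsilon m$ somewhere in $[y^-,y^+]$, and hence also at $y$.

In the second case, $x$ is right of the slots $\sigma^+$ and $k^0<k^+$. The new threshold is $k^+$, and $y\ge y^+$. For $z<y$ we have $k_i(z)<k^+$, so $\mathrm{gap}_i(k^+,\cdot)$ is nonincreasing on $[0,y]$. Again its value at $y$ is at most $\epsilon m$. This proves (a).

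For $y<y^+$, a point of score above $y$ keeps a score above $y$, so $s_i(y)\ge q_i(y)$. For $y\ge y^+$ we have $s_i(y)\ge\min\{q_i(y),L_i(k^+)\}$, because points of level at least $k^+$ do not move left. Choose $y'\le y^+$ with $\mathrm{gap}_i(k^+,y')\le\epsilon m$. By (4) and (5), the integral in (b) is at most
$$\int_{y'}^1(q_i(z)-L_i(k^+))^+dz\le D_i(L_i(k^+),y')\le\mathrm{gap}_i(k^+,y')\le\epsilon m.$$

A bidder who makes no move has $\theta_i=0$, so $\mathbf E\sum_i\theta_i\le\epsilon/8$. The first claim now follows from Propositions 1 and 2.

In the reserve test, the threshold of $i$ is $k$ at $\perp$ and $\max\{k,k^0\}$ at the other bidders' points right of $\perp$. The arguments for the second case and for (b) apply with $k^+=k$ and $y^+=0$, and give $\theta_i=\mathrm{gap}_i(k,0)$. $\square$

Fix a bidder $i$ and a position $z$ right of $\perp$. In the random ordering, under the true distributions, count the other bidders whose bids are right of $z$. Let $\beta(z)$, $Q(z)$ and $G(z)$ be the probabilities that this number is at least one, exactly one and at most one, respectively. Also, let $\nu_i=1-\prod_{j\ne i}(1-q_j(0))$.

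**Lemma 5.** *We have $Q(z)\ge\beta(z)G(z)/2$ for all $z$. If $z$ lies between the first slot of $x_i(\kappa)$ and the last slot of $x_i(1-\kappa)$, inclusive, then $\beta(z)G(z)\ge\lambda/8$, where $\lambda=\min\{\kappa,\nu_i\}$.*

*Proof.* The positions of the bids are independent. Conditioning on the first bidder who bids right of $z$ shows that the count is at least two with probability at most $\beta^2$. Thus $Q\ge\beta(1-\beta)$. Adding $Q\ge\beta Q$ gives $2Q\ge\beta G$.

If $x_i(1-\kappa)$ is a block, then in $\pi_L$ and under $L$, some other bidder bids in it or right of it with probability more than $\kappa$. If it is $\perp$, some other bidder bids right of it with probability $\nu_i$. The true probabilities are no smaller. Given the levels, such a bidder makes no move with probability at least $1/2$, so $\beta(z)\ge\lambda/2$.

Let $E$ be the event that, before the moves, no other bid is right of $x_i(\kappa)$. By Lemma 2, $\mathbf{Pr}[E]\ge\kappa/2$. A move $(\kappa',m)$ of bidder $j$ shifts his bid to the right only if his level is at least the least element $k^-$ of his window. This has probability $S_j(k^-)\le3m$, and conditioning on $E$ can only lower it. Hence, with or without conditioning on $E$,
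$$\mathbf{Pr}[\text{the bid of } j\text{ is shifted right}]\le\frac3{8n}.\tag{8}$$
If $E$ holds and no other bid is shifted right, only the owner of $x_i(\kappa)$, if any, can contribute to the count. So $G(z)\ge\kappa/4$. Since $\beta+G\ge1$, we conclude that $\beta G\ge\min\{\beta,G\}/2\ge\lambda/8$. $\square$

## 5 Learning the optimal auction

**Theorem 1.** *For independent values in $[0,1]$, there is a polynomial time learner that observes only revenues and has regret $\tilde O(\sqrt{nT}+T^{2/3})$. It uses order-based auctions whose prices have $O(\log nT)$ bits.*

**Theorem 2.** *In the same model, an $\epsilon$-optimal order-based auction can be found with probability at least $2/3$ in $\tilde O(n/\epsilon^2+1/\epsilon^3)$ rounds. If each bidder's value lies in a known set consisting of $0$ and at most $K$ positive numbers, then $\tilde O((n+K)/\epsilon^2)$ rounds suffice.*

Both learners repeat the procedure in Figure 1, which halves an upper bound $\epsilon$ on the deficit. Its steps are described in Sections 5.1–5.3.

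```
Refine(L, ε):
1. Raise L to a close estimate. Keep L fixed in steps 2–4.
2. Sample the positions of the bids in the random ordering.
3. Run the random ordering and derive lower bounds on S.
4. Let i₁ maximize V_i(0). If ν_{i₁} < 1/2, run the reserve
   tests of bidder i₁ and derive lower bounds on S_{i₁}.
5. Output the least estimate L' ≥ L that meets all these bounds.
```

**Fig. 1.** The procedure `Refine`$(L,\epsilon)$

### 5.1 Obtaining a close estimate

Given a list of bidders $j$ and levels $r_j$, the *priority ordering* has right of $\perp$ exactly the points $(j,k)$ with $j$ on the list and $k\ge r_j$. They are grouped by bidder, with earlier bidders further right. The winner is the first bidder on the list whose level is at least $r_j$.

**Lemma 6.** *A close estimate can be found in $\tilde O(n/\epsilon)$ rounds.*

*Proof.* Set $\delta=1/(144\Lambda)$ and $h=\lceil\Lambda/(\delta^2\tau)\rceil$. We first estimate $S_j(r_j)$ for all $j$, where the levels $r_j$ are given.

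A *pass* runs the priority ordering on the unfinished bidders. It records a success for the winner and a failure for everyone before him, and continues in a new round with the bidders after him. If there is no sale, all remaining bidders get a failure. Each pass thus gives each unfinished bidder one independent trial. A bidder finishes after $h$ successes or $nh$ trials. Every round produces a success or ends a pass, so there are at most $2nh$ rounds.

Suppose that $j$ finishes after $M$ trials, and write $p=S_j(r_j)$ and $\xi=\Lambda/M$. We apply (1) to successes and to failures, for all possible $M$. We always have $\xi\le\delta^2\tau$. If $M=nh$, then $\xi\le\delta^2\tau/n$. Otherwise $\xi=\Lambda\hat p/h\le\delta^2\tau(3p+\xi)/2$, which gives $\xi\le\delta^2p$. It follows that
$$|\hat p-p|\le\delta\min\{p+\tau/n,\ 1-p+\tau\}.$$
Hence $\varphi(\hat p)$ is within $4\delta$ of $\varphi(p)$, where $\varphi(p)=\ln\frac{p+\tau/n}{1-p+\tau}$.

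There are $O(\Lambda/\delta)$ multiples $\ell$ of $\delta$ in $[\varphi(0),\varphi(1)]$. For each of them we run a binary search for all bidders in parallel. For bidder $j$ it finds a level $k_\ell$ such that the measured value of $\varphi$ is at least $\ell$ at $k_\ell$ (or $k_\ell=0$) and less than $\ell$ at $k_\ell+1$ (or $k_\ell=K$). Let $\varphi(L_j(k))$ be the maximum of $\varphi(0)$ and the numbers $\ell-4\delta$ with $k_\ell\ge k$.

As $S_j$ is nonincreasing, $L_j\le S_j$. Also, $\varphi(S_j(k))\ge\ell+4\delta$ implies $k_\ell\ge k$, so $\varphi(S_j(k))-\varphi(L_j(k))\le9\delta$. This gives $S_j-L_j\le18\delta\min\{L_j+\tau/n,\,1-L_j+\tau\}$, as required. $\square$

Step 1 takes the pointwise maximum of this estimate and the input. The result is close, and the deficit does not increase.

### 5.2 Sampling the competition

Let $z_0$ be the first slot of the leftmost of $x_1(\tau),\dots,x_n(\tau)$. A *sample* for a set of bidders records the positions of their bids in an independent copy of the random ordering, with fresh values. Bids that are absent or left of $z_0$ are recorded only as "low".

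**Lemma 7.** *In $\tilde O(1/\epsilon^2)$ rounds we can obtain, for every $i$, the first $M_i$ terms of a sequence of independent samples for the bidders other than $i$. There are numbers $\alpha_i$ such that*
$$\sum_i\frac1{\alpha_i}\int_0^1u_i(t)\,dt\le2\tag{9}$$
*(where $0/0=0$), and $M_i=\Omega(\Lambda\alpha_i/\tau^2)$ whenever $\alpha_i\ge\tau$.*

*Proof.* For a set $W$ of bidders, let $\alpha(W)$ be the probability that one of them has a positive level. Let $\alpha$ be this probability for the set of all bidders. We first show how to sample a group $F$ with the help of a disjoint set $W$.

A *probe* picks $d$ uniformly from $\{0,\dots,\lceil\log_2n\rceil\}$ and selects each member of $W$ with probability $2^{-d}$. It runs a priority ordering on members of $F$, with all points of the selected bidders placed at the far right. The probe *succeeds* if exactly one selected bidder has a positive level. This is visible from the outcome: the winner is a selected bidder and the runner-up does not belong to one. Success is independent of the levels in $F$. After a success, the runner-up reveals the first listed bidder $j$ of level at least $r_j$ together with his level, or shows that there is none.

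If $s\ge1$ members of $W$ have positive levels, some $d$ satisfies $1/(2s)<2^{-d}\le1/s$, and for this $d$ the probe succeeds with probability at least $1/(2e)$. So a probe succeeds with probability $\Omega(\alpha(W)/\Lambda)$.

To draw a sample for $F$, choose the moves of its members, and let $r_j$ be the least level that puts the bid of $j$ at or right of $z_0$. Make one pass over $F$ as in Lemma 6, using successful probes in place of rounds. By independence, the result has the correct distribution. The number of successful probes used is at most one plus the number of bids that are not low.

We bound the latter number. Suppose that $z_0$ belongs to $x=x_j(\tau)$. Under $L$, the probabilities that the bidders other than $j$ bid right of $x$ in $\pi_L$ sum to at most $\ln(1/\tau)$. Bidder $j$ and the owner of $x$ contribute at most two more bids. By Lemma 2 and (8), the expected number of bids that are not low is $O(\Lambda)$. By a Chernoff bound, every sample has $O(\Lambda)$ of them. Hence, if $\alpha(W)\ge\tau/4$, then $\lceil\Lambda^3/\tau^2\rceil$ probes give $\Omega(\Lambda\alpha(W)/\tau^2)$ samples.

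It remains to choose the groups. Run the priority ordering on $1,\dots,n$ with all $r_j=1$ for $\lceil\Lambda/\tau\rceil$ rounds, and let $i_0$ be a median of the winners (any bidder, if there is no sale). If $\alpha\ge\tau$, there are $\Omega(\Lambda)$ sales, and Hoeffding's inequality gives $\alpha(\{j\le i_0\})\ge\alpha/4$ and $\alpha(\{j\ge i_0\})\ge\alpha/4$.

Sample each of the groups $\{j<i_0\}$, $\{j>i_0\}$ and $\{i_0\}$, using its complement as $W$, and combine the samples term by term. Bidder $i_0$ needs only the first two groups, so we can take $\alpha_{i_0}=\alpha$. For $i\ne i_0$ we take $\alpha_i=\alpha(\{j\ne i_0\})\le\alpha$. A winner has a positive level, so bidder $i_0$ contributes at most $1$ to (9), and so do all the others together. $\square$

### 5.3 Estimating the distributions

Step 3 runs $\lceil n\Lambda^3/\tau^2\rceil$ independent copies of the random ordering.

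**Lemma 8.** *Let $k\in J_i(\kappa,m)$, and suppose that $\lambda=\min\{\kappa,\nu_i\}\ge\tau$. From the outcomes of steps 2 and 3 we can compute a lower bound on $S_i(k)$ whose error is*
$$O(\tau)\Big(m+\frac{S_i(k)}\lambda+\frac{S_i(k)}{\alpha_i}\Big).$$

*Proof.* Write $S=S_i(k)$. We replace negative lower bounds by zero, and we use zero if $M_i=0$. The error of a valid bound is then at most $S$, which is within the claim when $\alpha_i<\tau$.

Let $z$ be the middle one of three positions: $\sigma^-(k)$, $\sigma^+(k)$ and the position of $(i,k)$ in $\pi_L$. After the move $(\kappa,m)$, the point $(i,k)$ is at or right of $z$, and all lower points of $i$ are left of $z$. Thus the position $\zeta$ of the bid of $i$ satisfies $\zeta\ge z$ with probability exactly $S$.

Set $\xi=\Lambda/M_i$. Let $\hat\beta$ and $\hat Q$ be the empirical versions of $\beta$ and $Q$ given by Lemma 7. By a union bound over the possible values of $M_i$, they satisfy (1) at all positions from $z_0$ on. Define $\omega=(\hat\beta+\xi)/(\hat Q+\xi)$. For a round in which $i$ makes the move $(\kappa,m)$, set
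$$X=\frac1{\hat\beta(z)+\xi}\cdot\begin{cases}1&\text{if $i$ wins and the runner-up is right of }z,\\ \omega(\zeta)&\text{if the bid of $i$ is the runner-up and }\zeta\ge z,\\0&\text{otherwise.}\end{cases}$$
This can be computed from the outcome. Given $\zeta\ge z$, the first case has probability $\beta(z)-\beta(\zeta)$ and the second has probability $Q(\zeta)$. Hence the mean $\mu$ of $X$ is
$$\mu=\frac{\mathbf E\big[\mathbf 1_{\zeta\ge z}\big(\beta(z)+\omega(\zeta)Q(\zeta)-\beta(\zeta)\big)\big]}{\hat\beta(z)+\xi}.\tag{10}$$

For $p\in\{\beta,Q\}$, inequality (1) gives $\frac12\le(\hat p+\xi)/(p+\xi)\le\frac32$ and $|\hat p+\xi-p|\le\frac32\sqrt{\xi(p+\xi)}$. Lemma 5 gives $Q+\xi\ge(\beta+\xi)G/2$. Therefore, at every position from $z$ on, $\omega\le3(\beta+\xi)/(Q+\xi)\le6/G$ and
$$|\omega Q-\beta|\le\omega\,|\hat Q+\xi-Q|+|\hat\beta+\xi-\beta|=O\Big(\sqrt{\xi(\beta+\xi)/G}\Big).$$
Moreover, $\beta$ is nonincreasing, $G$ is nondecreasing, and $\beta(z)G(z)\ge\lambda/8$. Together with (10), this shows that
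$$0\le X\le96/\lambda,\qquad|\mu-S|=O\big(S\sqrt{\xi/\lambda}\big)=O\big(S(\tau/\lambda+\xi/\tau)\big).$$

Bidder $i$ makes the move $(\kappa,m)$ in $\Omega(\Lambda/(m\tau^2))$ rounds. Let $\hat S$ be the average of $X$ over them. Applying (1) to $\lambda X/96$ and using $\lambda\ge\tau$, we get
$$|\hat S-\mu|=O\big(\sqrt{m\tau^2\mu/\lambda}+m\tau^2/\lambda\big)=O(\tau m+\tau\mu/\lambda).$$
Since $\tau\mu/\lambda\le\tau S/\lambda+|\mu-S|$, Lemma 2 yields
$$|\hat S-S|\le c\big(\tau m+(2L_i(k)+\tau/n)(\tau/\lambda+\xi/\tau)\big)$$
for an absolute constant $c$. The learner knows the right side, and subtracts it from $\hat S$ to obtain a lower bound. If $\alpha_i\ge\tau$, then $\xi/\tau=O(\tau/\alpha_i)=O(1)$. The terms containing $\tau/n$ are then $O(\tau m)$, and the claim follows. $\square$

Lemma 8 is weak when $\nu_i$ is small, that is, when $i$ rarely has a competitor. We will see that this matters only for the bidder $i_1$ of step 4.

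**Lemma 9.** *Suppose that $\Delta(L)\le\epsilon$ and $\nu_i<1/2$. In $\tilde O(K/\epsilon^2)$ rounds we can compute, for every $k$, a lower bound on $S_i(k)$ with error $O(\delta_k)$, where $\delta_k=\tau(1+\mathrm{gap}_i(k,0)/\epsilon)$. The total expected loss of these rounds relative to $R^*$ is $\tilde O(K/\epsilon)$.*

*Proof.* Note that $\tau\le\delta_k\le1$. Run the reserve test $(i,k)$ for $\lceil\Lambda/\delta_k^2\rceil$ rounds. Keep the rounds in which no other bidder bids right of $\perp$. These are exactly the rounds in which there is no sale or $i$ wins with runner-up $\perp$. By Lemma 2, each round is kept with probability at least $1/4$. A kept round has a sale with probability $S_i(k)$, so (1) gives error $O(\delta_k)$. By Lemma 4, each round loses $O(\epsilon\delta_k/\tau)$. The loss for each $k$ is therefore $O(\Lambda\epsilon/\tau^2)=\tilde O(1/\epsilon)$. $\square$

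### 5.4 Analysis of the algorithm

**Proposition 3.** *Suppose that $\Delta(L)\le\epsilon$. With probability at least $1-H^{-3}$, the output $L'$ of `Refine`$(L,\epsilon)$ is an estimate with $\Delta(L')\le\epsilon/2$ and $R(\pi_{L'})\ge R^*-\epsilon$. The procedure takes $\tilde O((n+K)/\epsilon^2)$ rounds. If step 1 succeeds, their total expected loss relative to $R^*$ is $\tilde O((n+K)/\epsilon+1/\epsilon^2)$.*

*Proof.* Steps 1 and 2 take $\tilde O(n/\epsilon+1/\epsilon^2)$ rounds, each losing at most $1$. Step 3 takes $\tilde O(n/\epsilon^2)$ rounds, each losing at most $2\epsilon$ by Lemma 4. Step 4 is covered by Lemma 9.

We show that $\Delta(L')=O(\tau\Lambda^2)$. From now on, $L$ is the close estimate produced by step 1. Set $\rho=\sum_iV_i(0)$. By Lemma 2,
$$w_i^kS_i(k)\le2V_i(0)+\tau/n\quad\text{for all }i,k.\tag{11}$$
If $\rho<4\tau$, this gives $\Delta(L')\le R^*\le9\tau$. So assume that $\rho\ge4\tau$.

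By Lemma 3, the values $t\notin[\tau,1-\tau]$ contribute $O(\tau\Lambda)$ to $\Delta(L')$. Fix $i$ and $t\in[\tau,1-\tau]$. Write $k=k_i^*(t)$, $u=u_i(t)$ and $\gamma=\mathrm{gap}_i(k,y_i(t))$. We may assume that $k\le K$, since otherwise the contribution is zero.

Let $\kappa$ be the largest power of two not exceeding $\min\{t,1-t\}$. Let $m$ be the smallest allowed value with $m\ge\max\{L_i(k),\gamma/\epsilon\}$. Then $k\in J_i(\kappa,m)$ and $m\le2(1/n+u+\gamma/\epsilon)$. We bound the integrand $w_i^k(S_i(k)-L_i'(k))$ in three cases.

*Case 1: $\nu_i\ge\kappa$.* Lemma 8 applies with $\lambda=\kappa$ and bounds the integrand by
$$O(\tau)\Big(\frac1n+\frac\gamma\epsilon+\frac u\kappa+\frac u{\alpha_i}\Big).\tag{12}$$

*Case 2: $\nu_i<\kappa$ and $i=i_1$.* Here $1-\nu_i>t$, so $y_i(t)=0$. Lemma 9 bounds the integrand by $O(\tau)(1+\gamma/\epsilon)$. This exceeds (12) by at most $O(\tau)$, and it concerns only one bidder.

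*Case 3: $\nu_i<\kappa$ and $i\ne i_1$.* Since $V_i(0)\le V_{i_1}(0)$ and $\nu_i<1/2$, we have
$$\frac\rho2\le\sum_{j\ne i}V_j(0)\le\sum_{j\ne i}q_j(0)\le-\ln(1-\nu_i)\le2\nu_i.$$
Thus Lemma 8 applies with $\lambda=\nu_i\ge\rho/4\ge\tau$. It gives (12) plus a term $O(\tau)w_i^ku/\rho$. By (11), these extra terms contribute $O(\tau)$ in total.

It remains to sum (12) over $i$ and integrate it over $t$. Inside the parentheses, the first term contributes at most $1$. The second contributes $O(1)$ by Proposition 2. The third contributes $O(\Lambda^2)$, by Lemma 3 and because $\kappa\ge\min\{t,1-t\}/2$. The fourth contributes at most $2$ by (9).

Hence $\Delta(L')=O(\tau\Lambda^2)=O(\epsilon/\Lambda)$, which is at most $\epsilon/2$ for large $A$. As $L'$ is close, (3) and Proposition 2 give $R(\pi_{L'})\ge R^*-\epsilon/2-\tau\ge R^*-\epsilon$. $\square$

*Proof of Theorem 1.* Set $K=\lceil T^{1/3}\rceil$, $M=nT^2$ and $\eta=1/(KM)$. Draw $s$ uniformly from $\{0,\dots,M-1\}$, and use the grid $w_i^k=k/K-s\eta$ for $1\le k\le K$. Then $R^*\ge\mathrm{OPT}-1/K$.

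A given value lies in an interval $(w_i^k-\eta,w_i^k)$ for at most one $s$. So, with probability at least $1-1/T$, none of the $nT$ values does. On this event, Lemma 1 reproduces the run of a learner who sees outcomes, at a cost of at most $\eta$ per round. The simulation thus adds $O(1)$ to the regret. Lemma 1 inserts $O(n^2K)$ points, so its prices can be chosen with $O(\log nT)$ bits.

Let $\epsilon_0=\min\{1,\sqrt{(n+K)/T}\}$ and $H=2nKT$. Start with $L=0$, whose deficit is at most $1$. Call `Refine` for $\epsilon=1,\frac12,\frac14,\dots$ as long as $\epsilon\ge\epsilon_0$, and then use $\pi_L$ in the remaining rounds. Stop as soon as $T$ rounds have elapsed. Every round has nonnegative expected loss relative to $R^*$, so stopping early does not increase the loss. The failure events contribute $O(1)$. By Proposition 3, the regret is
$$\tilde O\Big(\frac{n+K}{\epsilon_0}+\frac1{\epsilon_0^2}\Big)+2\epsilon_0T+\frac TK=\tilde O\big(\sqrt{nT}+T^{2/3}\big)$$
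for $T\ge n$. For $T<n$ the theorem is trivial. All steps involve polynomially many points, slots and estimates. $\square$

*Proof of Theorem 2.* Call `Refine` as above, up to and including the first call whose parameter is at most $\epsilon/2$, and output $\pi_L$. This takes $\tilde O((n+K)/\epsilon^2)$ rounds. For known supports, use them as the grids, padded to size $K$. Then $R^*=\mathrm{OPT}$, and the condition of Lemma 1 always holds. In general, use the shifted grid with $K=\lceil2/\epsilon\rceil$, where $T$ is now a bound on the number of rounds. $\square$

## 6 Lower bounds

The two terms in our bounds correspond to known obstacles, for one bidder [14, 16] and for visible bids [11]. We give short proofs in order to cover our model and finite supports.

**Theorem 3.** *Let $K\ge2$, and let $\epsilon$ be smaller than a suitable absolute constant. Any learner that finds an $\epsilon$-optimal auction with probability $2/3$, given the supports as in Theorem 2, needs $\Omega((n+\min\{K,1/\epsilon\})/\epsilon^2)$ rounds in the worst case. For $T\ge n$, every learner has regret $\Omega(\sqrt{nT}+T^{2/3})$ on some independent distributions on $[0,1]$.*

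*Proof.* Suppose that the learner uses $N$ rounds.

First, let bidders $2,\dots,n$ have value $0$, so that every auction is a posted price for bidder 1. Set $K'=\min\{K,\lfloor1/(64\epsilon)\rfloor\}$, $w^k=\frac12+\frac k{2K'}$ and $S(k)=1/(4w^k)$ for $1\le k\le K'$. Instance $j$ is obtained from this base instance by raising $S(j)$ by $8\epsilon$, which keeps $S$ nonincreasing. Say that a price has type $j$ if it is accepted by exactly the levels $j,\dots,K'$. In instance $j$, only prices of type $j$ can be $\epsilon$-optimal, and only they have a different sale probability than in the base instance.

In the base instance, at most one type is output with probability above $1/2$. So some type $j$ is output with probability at most $1/2$ and is used at most $2N/K'$ times in expectation. The Kullback–Leibler divergence between the runs on the base instance and on instance $j$ is then $O(\epsilon^2N/K')$. By Pinsker's inequality, success on instance $j$ requires $N=\Omega(K'/\epsilon^2)$.

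Second, let $n\ge2$ and reveal all bids. Bidder 1 always has value $1/4$. Set $a=1/(6n)$, take $\delta\le1/3$, and draw independent uniform signs $b_2,\dots,b_n$. Bidder $j\ge2$ has value $1$ with probability $a$, value $1/2$ with probability $a(2+3b_j\delta)$, and value $0$ otherwise. His virtual utility at $1/2$ is
$$\frac14+\frac{3b_j\delta}{4(2+3b_j\delta)}.$$
These distributions are regular. By [10, Section 3], the revenue of an auction is at most the expected virtual utility of its winner, and $\mathrm{OPT}$ is the expected highest virtual utility.

Consider the value vector in which $j$ has value $1/2$ and everyone except bidders 1 and $j$ has value $0$. It has probability at least $a/3$, and on this vector the optimal auction sells to $j$ exactly when $b_j=1$. Each $j$ for which the output auction does otherwise costs at least $a\delta/12$.

The two values of $b_j$ give runs with divergence $O(Na\delta^2)$. If $N\le cn/\delta^2$ for a small constant $c$, the output errs on each $j$ with probability at least $0.45$. With probability above $1/3$ it then errs on at least a tenth of the bidders $j\ge2$, and loses at least $\delta/1440$. Taking $\delta=1500\epsilon$ gives $N=\Omega(n/\epsilon^2)$.

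Finally, if a learner has regret at most $\epsilon T/3$, the auction of a uniformly random round is $\epsilon$-optimal with probability at least $2/3$. For $\epsilon=c'\max\{\sqrt{n/T},T^{-1/3}\}$ with a small constant $c'$, this contradicts the first claim with $K=\lceil1/\epsilon\rceil$. $\square$

## 7 Conclusions

We have determined, up to logarithmic factors, the regret and the number of sales needed to learn the optimal single-item auction from exact sale prices, for independent values in $[0,1]$. In the worst case, the seller pays what he would pay with all bids visible, plus the cost of learning a price for one buyer. Order-based auctions suffice to achieve this.

Several questions remain. For small known supports our bound on the number of rounds is tight, but our regret bound still contains the term $T^{2/3}$, because step 2 uses $\tilde O(1/\epsilon^2)$ rounds of poor auctions. It would be interesting to know whether regret $\tilde O(\sqrt{(n+K)T})$ is possible. We also do not know the optimal rates when prices must belong to the supports, so that Lemma 1 is unavailable. Finally, our analysis relies on independence and on there being a single object, and we leave correlated values and multi-unit auctions open.

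## References

1. N. Abe and P. Long, Associative reinforcement learning using linear probabilistic concepts. In *ICML*, 1999
2. S. Athey and P. Haile, Identification of standard auction models. *Econometrica*, 70, 2002
3. A. Blum, Y. Mansour, and J. Morgenstern, Learning valuation distributions from partial observation. In *AAAI*, 2015
4. J. Bulow and J. Roberts, The simple economics of optimal auctions. *Journal of Political Economy*, 97, 1989
5. N. Cesa-Bianchi, C. Gentile, and Y. Mansour, Regret minimization for reserve prices in second-price auctions. *IEEE Transactions on Information Theory*, 61, 2015
6. H. Chen, Y. Jin, P. Lu, and C. Zhang, The query complexity of uniform pricing. In *WWW*, 2026. Full version arXiv:2507.12733
7. Y. Cherapanamjeri, C. Daskalakis, A. Ilyas, and M. Zampetakis, Estimation of standard auction models. In *EC*, 2022
8. R. Cole and T. Roughgarden, The sample complexity of revenue maximization. In *STOC*, 2014
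9. N. Devanur, Z. Huang, and C.-A. Psomas, The sample complexity of auctions with side information. In *STOC*, 2016
10. E. Elkind, Designing and learning optimal finite support auctions. In *SODA*, 2007
11. C. Guo, Z. Huang, and X. Zhang, Settling the sample complexity of single-parameter revenue maximization. In *STOC*, 2019
12. D. Horvitz and D. Thompson, A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47, 1952
13. Y. Jin, P. Lu, and T. Xiao, Learning reserve prices in second-price auctions. In *ITCS*, 2023
14. R. Kleinberg and T. Leighton, The value of knowing a demand curve: bounds on regret for online posted-price auctions. In *FOCS*, 2003
15. R. Myerson, Optimal auction design. *Mathematics of Operations Research*, 6, 1981
16. R. Paes Leme, B. Sivan, Y. Teng, and P. Worah, Pricing query complexity of revenue maximization. In *SODA*, 2023
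17. S. Singla and Y. Wang, Bandit sequential posted pricing via half-concavity. In *EC*, 2024
18. L. Valiant and V. Vazirani, NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986
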